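# A Counting Proof of the Delay Bound, and a Corrected Localization Bound, for the Score-Based Spatio-Temporal CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Zhou, Xie, and Zhu on score-based change detection for spatio-temporal point processes. It has two parts: an upper bound on the detection delay and a lower bound on the Jaccard index of the estimated region. We prove the delay bound at full strength by a single counting argument, using the fact that the detection statistic never decreases. The localization bound cannot be proved as stated, because it is false. It fails for the recommended estimator in a homogeneous Poisson model, and for every estimator in an inhomogeneous one. Under the original assumptions, we show that a grid estimator approaches a corrected bound, in which a minimum of two ratios becomes their product. We also recover the original inequality, with limiting Jaccard index one, for an estimator that uses the two intensities. This needs a separation condition, which holds in the Poisson and subcritical Hawkes examples of the original paper.

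*Index Terms:* change-point detection, point processes, detection delay, region localization.

## I. Introduction

Sequential change-point detection asks how soon a shift in the law of a data stream can be recognized. When the data are events in time and space, one also wants to know which region has changed. Zhou, Xie, and Zhu [1] address both questions with a statistic of CUSUM type [2], which sums Hyvärinen score differences and maximizes over starting times and regions. For a threshold $\gamma$, a change region $\Omega\subseteq\mathcal S$, and a horizon $T$, their Theorem 1 asserts that

$$
\mathrm{EDD}\lesssim\min\left\{\frac{\gamma|\mathcal S|}{\bar\lambda_1|\Omega|\,D_F(f_0\Vert f_1)}(1+o(1)),\ T\right\}, \tag{1}
$$

$$
\lim_{\gamma\to\infty}J(\hat\Omega,\Omega)\ge\min\left\{\frac{|\Omega|}{|\Omega\oplus\mathcal B_\delta|},\ \frac{|\Omega\ominus\mathcal B_\delta|}{|\Omega|}\right\}. \tag{2}
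$$

Here EDD is the expected detection delay and $J$ is the Jaccard index. The remaining notation is defined below.

The only proof of (1) known to us is the one in [1]. It introduces an auxiliary stopping time, cuts time into blocks that grow with $\gamma$, derives a geometric tail bound by recursion, and integrates that tail. We avoid all four steps. Maximizing over all regions discards every negative score, so the statistic never loses ground. It is then enough to count the blocks of one fixed length on which it makes progress.

The argument for (2) has two gaps. (*i*) It applies a law of large numbers for fixed sets to a set chosen from the data. (*ii*) The inclusions it aims for, $\Omega\ominus\mathcal B_\delta\subseteq\hat\Omega\subseteq\Omega\oplus\mathcal B_\delta$, give only the product of the two ratios in (2).

This paper makes three contributions. (*i*) We give a short proof of (1) that uses no lemma of [1]. (*ii*) We disprove (2). (*iii*) We prove two replacements for (2), keeping the statistic and the stopping time and changing only the choice among maximizing regions.

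Section II discusses earlier work, Section III fixes the model, and Section IV describes the maximizers. Section V states the guarantees and Section VI gives the counterexamples. The proofs are in the Appendix.

## II. Related Works

We draw on three bodies of work.

*a) Delay Bounds and Hitting Times:* The standard delay bound for dependent data is Theorem 4 of Lai [3], whose geometric tail argument is adapted in [1]. Our count follows the idea behind Wald's identity [4] and the truncation proof of the elementary renewal theorem. The same idea appears as the additive drift theorem [5], [6]. What we add is the observation that monotonicity makes it applicable here, with no moment or overshoot estimate. Our argument does not cover the ordinary CUSUM, which can decrease.

*b) Subset Scans and Region Estimation:* An additive score is maximized over all subsets by keeping its positive terms. This fact is used in subset scanning [7], and Lemma 1 of [1] records it for a fixed starting time. We use its consequences for the time evolution of the statistic. Su, Chen, and Wang [8] prove consistency of change-region estimates in an offline model by maximizing over a prescribed family of regions. Our residual rule combines point-process residuals [9] with the sign comparison of the Scheffé estimate [10].

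*c) Score-Based Detection:* The link between Hyvärinen scores and Fisher divergence is due to Hyvärinen [11], and a weighted form appears in [12]. Wu et al. [13] brought it to quickest detection. Our Lemma 2 is this known calculation, written as one pointwise identity.

## III. Problem Setup and Preliminaries

### A. The Point Process

Let $\mathcal S\subset\mathbb R^2$ be a bounded Borel set, and let $|\cdot|$ denote area. Events $x_j=(t_j,s_j)$ occur in $[0,\infty)\times\mathcal S$, finitely many in each bounded time interval. Write $\mathbb N$ for their counting measure and $\mathcal H_t$ for the history strictly before $t$.

Fix a change time $\tau\ge0$ and a Borel set $\Omega\subseteq\mathcal S$ with $|\Omega|>0$. Under $\mathbb P_\tau$, the conditional intensity $\lambda$ equals $\lambda_1$ on $[\tau,\infty)\times\Omega$ and $\lambda_0$ elsewhere. Both intensities are predictable and are taken with respect to Lebesgue measure.

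For $\rho>0$, put $\mathcal B_\rho(s)=\{s'\in\mathcal S:\|s'-s\|_\infty\le\rho\}$. Dilation and erosion are defined by

$$
A\oplus\mathcal B_\rho=\bigcup_{s\in A}\mathcal B_\rho(s),\qquad A\ominus\mathcal B_\rho=\{s\in\mathcal S:\mathcal B_\rho(s)\subseteq A\}.
$$

### B. The Score-Based CUSUM Procedure

Fix $\delta>0$. For $x=(t,s)$, let $g$ be the time since the last event in $\mathcal B_\delta(s)$, or since time $0$ if there is none. As in [1], the local densities and their exact scores are

$$
p_i=\lambda_i(x)\exp\Big(-\int_{[t-g,t)\times\mathcal B_\delta(s)}\lambda_i\Big),\qquad f_i=\nabla\log p_i,\qquad i=0,1,
$$

with derivatives taken in $(g,s)$. Given a nonnegative weight $w$, and writing $\odot$ for the entrywise product, set

$$
\psi_i=\|\sqrt w\odot f_i\|_2^2+2\operatorname{div}(w\odot f_i),\qquad\Delta=\psi_0-\psi_1.
$$

The default weight in [1] is the distance to the boundary of the domain. On an unbounded horizon this is

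$$
w=\min\{g,d(s)\},\qquad d(s)=\operatorname{dist}_\infty(s,\mathbb R^2\setminus\mathcal S). \tag{3}
$$

The cumulative score, the statistic, and the stopping time are

$$
Y_{u,t}(A)=\sum_{x_j\in[u,t)\times A}\Delta(x_j),\qquad W_t=\sup_{0\le u\le t}\ \sup_{A\subseteq\mathcal S}Y_{u,t}(A),\qquad\nu=\inf\{t:W_t\ge\gamma\}.
$$

The estimate $\hat\Omega$ is a region attaining $W_\nu$. For $T\in(\tau,\infty]$, performance is measured by

$$
\mathrm{EDD}=\mathbb E_\tau[\min\{\nu,T\}-\tau\mid\nu>\tau],\qquad J(\hat\Omega,\Omega)=\frac{|\hat\Omega\cap\Omega|}{|\hat\Omega\cup\Omega|}.
$$

Limits of $J$ refer to $T=\infty$, since the argument in [1] also lets the observation time tend to infinity.

## IV. Methodology

### A. The Statistic in Closed Form

Let $A_t^+$ and $A_t^-$ be the finite sets of locations of the events before $t$ with $\Delta>0$ and $\Delta<0$, respectively.

**Lemma 1 (Positive parts).** *Almost surely, for all $t$,*

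$$
W_t=\sum_{t_j<t}\max\{\Delta(x_j),0\}.
$$

*In particular, $W_t-W_u\ge\max\{Y_{u,t}(\Omega),0\}$ for $u\le t$, and $\nu\to\infty$ as $\gamma\to\infty$. For every $R\subseteq\mathcal S$, the region $(R\cup A_t^+)\setminus A_t^-$ attains $W_t$ with starting time $0$.*

Every region is thus within finitely many points of a maximizer. Maximality alone says nothing about $J$, and a localization theorem must specify which maximizer is reported.

### B. Choosing a Maximizer

Each rule below specifies a set $R_t$ and reports $\hat\Omega=(R_\nu\cup A_\nu^+)\setminus A_\nu^-$, so that $J(\hat\Omega,\Omega)=J(R_\nu,\Omega)$. A *cell of mesh $\eta$* is the intersection of $\mathcal S$ with a half-open square of the grid $\eta\mathbb Z^2$.

*a) Ball rule:* Take $R_t=A_t^+\oplus\mathcal B_\delta$. This is the recommendation in [1, Eq. (15)].

*b) Grid rule:* Fix $\eta>0$, and let $R_t$ be the union of the cells $C$ of mesh $\eta$ with $Y_{0,t}(C)>0$.

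*c) Residual rule:* For $2^{k-1}\le t<2^k$ with $k\ge1$, let $R_t$ be the union of the cells $C$ of mesh $1/k$ for which

$$
Z_t(C)=\int_{[0,t)\times C}\operatorname{sgn}(\lambda_1-\lambda_0)\Big(\mathrm d\mathbb N-\frac{\lambda_0+\lambda_1}{2}\,\mathrm dx\Big)
$$

is positive. For $t<1$, take $R_t=\emptyset$.

The first two rules use only the scores. The third needs the intensities themselves.

## V. Theoretical Results

We begin with the constant in (1). Let $\mathbb E_{p_1}$ denote expectation when, given the local history, $(g,s)$ has density proportional to $p_1$. Define

$$
D_F(f_0\Vert f_1)=\mathbb E_{p_1}\|\sqrt w\odot(f_0-f_1)\|_2^2.
$$

**Lemma 2 (Drift).** *Let $F=p_1\,w\odot(f_0-f_1)$. Suppose that each component $F_k$ is absolutely continuous in the $k$th coordinate, has integrable derivative $\partial_kF_k$, and vanishes at the boundary in that coordinate. Then $\mathbb E_{p_1}[\Delta]=D_F(f_0\Vert f_1)$.*

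These are the conditions under which [1] integrates by parts. We next state its two probabilistic hypotheses. Write $N_{u,t}=\mathbb N([u,t)\times\Omega)$, and let $0/0=0$.

**Assumption 1.** There are constants $I,r>0$ such that, for every $\varepsilon>0$,

$$
\lim_{h\to\infty}\ \sup_{u\ge\tau}\ \operatorname{ess\,sup}\ \mathbb P_\tau\left(\Big|\frac{Y_{u,u+h}(\Omega)}{N_{u,u+h}}-I\Big|+\Big|\frac{N_{u,u+h}}h-r\Big|>\varepsilon\ \Big|\ \mathcal H_u\right)=0.
$$

This is Assumption 1 of [1], in the uniform conditional form used in Step 2 of the delay proof there. That paper takes the limits to be

$$
I=\mathbb E_{p_1}[\Delta],\qquad r=\bar\lambda_1|\Omega|/|\mathcal S|, \tag{4}
$$

where $\bar\lambda_1$ is the stationary event rate under $\lambda_1$. We allow any positive limits, since events near the edge of $\Omega$ can have a different mean score.

**Assumption 2.** For each Borel set $A$ with $|A|>0$, the ratio $Y_{0,t}(A)/t$ converges almost surely to a positive limit if $A\subseteq\Omega\ominus\mathcal B_\delta$, and to a negative limit if $A\subseteq\mathcal S\setminus(\Omega\oplus\mathcal B_\delta)$.

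This is the spatial law of large numbers, with its drift signs, invoked in the localization proof of [1]. The next assumption is ours, and only the residual rule needs it.

**Assumption 3.** There are constants $0<c\le c'<\infty$ with $c\le|\lambda_1-\lambda_0|\le c'$, and $\mathbb E_\tau\mathbb N([0,t)\times\mathcal S)=O(t)$.

Both examples in [1] have the form $\lambda_i(x)=\mu_i+\alpha\sum_{t_j<t}\kappa(x,x_j)$ with $\mu_0\ne\mu_1$, where $\alpha=0$ is the Poisson case. They satisfy Assumption 3 whenever $b=\alpha\sup_{x'}\int\kappa(x,x')\,\mathrm dx<1$. Indeed, $\lambda_1-\lambda_0=\mu_1-\mu_0$, and summing over generations of offspring bounds the mean count by $\max_i\mu_i\,|\mathcal S|\,t/(1-b)$.

Finally, put

$$
\beta(\rho)=\frac{|\Omega\ominus\mathcal B_\rho|}{|\Omega\oplus\mathcal B_\rho|},
$$

so that $\beta(\delta)$ is the product of the two ratios in (2).

**Theorem 1.** *Let Assumption 1 hold.*

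1. *For any change time $\tau\ge0$, as $\gamma\to\infty$,*
$$
\mathrm{EDD}\le\min\Big\{\frac{\gamma}{Ir}(1+o(1)),\ T\Big\}.
$$
*With the constants (4) and the conditions of Lemma 2, this is (1).*

2. *Under Assumption 2, the grid rule satisfies*
$$
\liminf_{\gamma\to\infty}J(\hat\Omega,\Omega)\ge\beta(\delta+\eta)\quad\text{almost surely},
$$
*and $\beta(\delta+\eta)\to\beta(\delta)$ as $\eta\downarrow0$.*

3. *Under Assumption 3, the residual rule satisfies $J(\hat\Omega,\Omega)\to1$ almost surely as $\gamma\to\infty$. In particular, it satisfies (2).*

The first statement is the delay half of the theorem of [1], with the same constant. The second keeps the original assumptions and has a smaller constant than (2). The third gives more than (2) under an added assumption. The next section shows that one of these two concessions is unavoidable.

## VI. Counterexamples

Fix $n\ge1$. Let $\mathcal S=U_1\cup U_2\cup U_3$, where each cluster $U_k$ consists of $n$ disjoint closed axis-parallel squares of area $1/n$. Choose $\delta$ and the positions so that, in the $\ell_\infty$ norm, each cluster has diameter at most $\delta$ and distinct clusters are more than $\delta$ apart. Mark one square $Q_k$ in each $U_k$. Use the weight (3), take $\tau=0$, and set

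$$
\lambda_0=1,\qquad\lambda_1=1+n\,\mathbf 1_{Q_1\cup Q_2\cup Q_3}.
$$

Consider the two change regions

$$
\Omega=U_1\cup U_2,\qquad\Omega'=U_1\cup Q_2\cup(U_3\setminus Q_3).
$$

**Proposition 1.** *The conditions of Lemma 2 hold, and both regions satisfy Assumptions 1 and 2. For $\Omega$, the right side of (2) and $\beta(\delta)$ both equal $1$.*

1. *For $n=1$, both intensities are constant. Almost surely, the ball rule has $J(\hat\Omega,\Omega)=2/3$ for all large $\gamma$.*

2. *For $n\ge4$, the right side of (2) for $\Omega'$ equals $1/2$. Suppose an estimator has $J(\hat\Omega,\Omega)\to1$ in probability when the change region is $\Omega$. Then, when the change region is $\Omega'$,*
$$
J(\hat\Omega,\Omega')\to\frac{n+1}{3n-1}<\frac12\quad\text{in probability}.
$$
*Hence no estimator satisfies (2) for both regions.*

For $\Omega'$ and $n\ge4$ we have $\beta(\delta)=1/3$, which is the limit of $(n+1)/(3n-1)$. The product bound is therefore asymptotically sharp along this family.

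**Remark 1.** The ball rule also fails on a connected domain. Take $\mathcal S=[0,1]^2$, $\delta<1/2$, constant intensities $\mu_1>\mu_0>0$, and the weight (3). Put $\Lambda_i=4\delta^2\mu_i$. For $s\in(\delta,1-\delta)^2$ and $g<\delta$, we have $f_i=(-\Lambda_i,0,0)$, so

$$
\Delta=(\Lambda_1-\Lambda_0)\big(2-(\Lambda_0+\Lambda_1)g\big).
$$

This is positive for small $g$. Almost surely, every small rational square eventually receives two events that close in time. So $\bigcup_tA_t^+$ is dense in $(\delta,1-\delta)^2$, the balls fill $\mathcal S$ up to a null set, and $J\to|\Omega|$. For $\Omega=[0.4,0.6]^2$ and $\delta=0.05$, the limit is $0.04$, whereas (2) claims at least $0.25$.

## VII. Conclusion

The statistic of [1] is a running sum of positive parts. This reduces its delay bound to a count of blocks, and it also shows that maximization alone does not locate the change. The stated localization bound is false, but explicit choices of maximizer approach the product bound under the original assumptions and are consistent under separation.

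Two questions remain. (*i*) Can the consistency in Theorem 1(3) be obtained from learned scores alone? (*ii*) How do delay and false alarms, which we have not studied, trade off when the maximization is restricted to a smaller class of regions?

## References

[1] W. Zhou, L. Xie, and S. Zhu, "Score-based change-point detection and region localization for spatio-temporal point processes," arXiv:2602.04798, 2026.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2917–2929, 1998.

[4] A. Wald, "On cumulative sums of random variables," *Ann. Math. Statist.*, vol. 15, pp. 283–296, 1944.

[5] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artif. Intell.*, vol. 127, pp. 57–85, 2001.

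[6] J. Lengler, "Drift analysis," arXiv:1712.00964, 2017.

[7] S. Speakman, S. Somanchi, E. McFowland III, and D. B. Neill, "Penalized fast subset scanning," *J. Comput. Graph. Statist.*, vol. 25, pp. 382–404, 2016.

[8] D. Su, Y. Chen, and T. Wang, "Detecting change regions on spheres," arXiv:2603.22071, 2026.

[9] A. Baddeley, R. Turner, J. Møller, and M. Hazelton, "Residual analysis for spatial point processes," *J. R. Statist. Soc. B*, vol. 67, pp. 617–666, 2005.

[10] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[11] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, vol. 6, pp. 695–709, 2005.

[12] S. Liu, T. Kanamori, and D. J. Williams, "Estimating density models with truncation boundaries using score matching," *J. Mach. Learn. Res.*, vol. 23, 2022.

[13] S. Wu, E. Diao, T. Banerjee, J. Ding, and V. Tarokh, "Quickest change detection for unnormalized statistical models," arXiv:2302.00250, 2023.

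[14] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

## Appendix

### A. Proof of Lemma 1

Given the earlier events, each new location has a Lebesgue density. Hence all locations are almost surely distinct. No sum $Y_{u,t}(A)$ exceeds the sum of the positive scores before $t$. Equality holds for $u=0$ and any $A$ that contains $A_t^+$ and avoids $A_t^-$. The increment bound follows from the formula, and $\nu\to\infty$ because $W$ is finite and nondecreasing. ∎

### B. Proof of Lemma 2

Put $v=f_0-f_1$. Entrywise, $f_0^2-f_1^2=v^2+2vf_1$. Since $\nabla p_1=p_1f_1$,

$$
\Delta=\|\sqrt w\odot v\|_2^2+\frac{2\operatorname{div}F}{p_1}.
$$

Integrate against $p_1$. The last term contributes zero, by the fundamental theorem of calculus in each coordinate. ∎

### C. Proof of Theorem 1

*Proof for the delay.* Fix $\varepsilon\in(0,1)$ and let $a=(1-\varepsilon)Ir$. For a block length $h$ and $k\ge0$, put $u_k=\tau+kh$ and

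$$
G_k=\{Y_{u_k,u_{k+1}}(\Omega)\ge ah\},\qquad L_k=\{W_{u_k}<\gamma\}\in\mathcal H_{u_k}.
$$

By Assumption 1, we can fix $h$, independently of $\gamma$, so that $\mathbb P_\tau(G_k\mid\mathcal H_{u_k})\ge1-\varepsilon$ for all $k$. Almost surely,

$$
(\nu-\tau)^+\le h\sum_{k\ge0}\mathbf 1_{L_k},\qquad\sum_{k\ge0}\mathbf 1_{L_k\cap G_k}\le\frac{\gamma}{ah}+1.
$$

The first inequality holds because $\nu\le u_k$ at the first $k$ for which $L_k$ fails. For the second, Lemma 1 shows that $W$ gains at least $ah$ on each block where $G_k$ occurs, and never decreases. The $m$th such block therefore starts with $W\ge(m-1)ah$, and it is counted only if $(m-1)ah<\gamma$.

Taking conditional expectations gives

$$
(1-\varepsilon)\,\mathbb E_\tau[(\nu-\tau)^+\mid\mathcal H_\tau]\le h\sum_{k\ge0}\mathbb P_\tau(L_k\cap G_k\mid\mathcal H_\tau)\le\frac\gamma a+h. \tag{5}
$$

Almost surely no event occurs exactly at $\tau$, so $\{\nu>\tau\}$ agrees with $L_0\in\mathcal H_\tau$. Averaging (5) over this event yields

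$$
\limsup_{\gamma\to\infty}\frac{\mathbb E_\tau[\nu-\tau\mid\nu>\tau]}{\gamma}\le\frac1{(1-\varepsilon)^2Ir}.
$$

Now let $\varepsilon\downarrow0$. The bound $\mathrm{EDD}\le T$ holds by definition. ∎

By (5) and Lemma 1, almost surely $\nu$ is finite for every $\gamma$ and tends to infinity with $\gamma$. For the other two statements, it thus suffices to study $R_t$ along each path as $t\to\infty$.

*Proof for the grid rule.* By the triangle inequality, a cell that meets $\Omega\ominus\mathcal B_{\delta+\eta}$ lies in $\Omega\ominus\mathcal B_\delta$. Likewise, a cell that meets $\mathcal S\setminus(\Omega\oplus\mathcal B_{\delta+\eta})$ avoids $\Omega\oplus\mathcal B_\delta$. Apply Assumption 2 to the finitely many such cells of positive area. Almost surely, for all large $t$ and up to null sets,

$$
\Omega\ominus\mathcal B_{\delta+\eta}\subseteq R_t\subseteq\Omega\oplus\mathcal B_{\delta+\eta}.
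$$

The same inclusions hold for $\Omega$, so $J(R_t,\Omega)\ge\beta(\delta+\eta)$.

It remains to let $\eta\downarrow0$. For nonempty $A\subseteq\mathcal S$, the sets $A\oplus\mathcal B_{\delta+\eta}$ decrease to a set that differs from $A\oplus\mathcal B_\delta$ only within $E=\{s:\operatorname{dist}_\infty(s,A)=\delta\}$. Each $s\in E$ lies on the boundary of an open square disjoint from $E$, namely the open $\delta$-ball about a nearest point of $\bar A$. So $E$ has no density point, and $|E|=0$ by the Lebesgue density theorem.

Apply this to $A=\Omega$ and to $A=\mathcal S\setminus\Omega$, whose dilation is the complement of the erosion of $\Omega$. The case of empty $A$ is trivial. We obtain $\beta(\delta+\eta)\to\beta(\delta)$. ∎

*Proof for the residual rule.* Let

$$
M_t(C)=\int_{[0,t)\times C}\operatorname{sgn}(\lambda_1-\lambda_0)\,(\mathrm d\mathbb N-\lambda\,\mathrm dx).
$$

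The integrand is predictable and has modulus one. Hence the right-continuous version of $M_t(C)$ is a martingale with second moment $\mathbb E_\tau\mathbb N([0,t)\times C)$ [14]. Doob's $L^2$ inequality, summed over the cells of mesh $1/k$, gives

$$
\mathbb E_\tau\sum_C\sup_{t\le2^k}M_t(C)^2=O(2^k).
$$

After multiplication by $k^44^{-k}$, these bounds are summable in $k$. So almost surely $M_t(C)=o(t/k^2)$, uniformly over these cells and over $2^{k-1}\le t<2^k$.

The difference $Z_t(C)-M_t(C)$ is the integral of $\pm\frac12|\lambda_1-\lambda_0|$ over $[0,t)\times C$, with the plus sign exactly on $[\tau,\infty)\times\Omega$. For $t\ge\tau$, therefore,

$$
c(t-\tau)|C\cap\Omega|-c't|C\setminus\Omega|-c'\tau|C|\ \le\ 2\big(Z_t(C)-M_t(C)\big)\ \le\ c't|C\cap\Omega|-ct|C\setminus\Omega|.
$$

Let $C$ be the cell of mesh $1/k$ containing a point $s$. By the density theorem, $(k^2|C\cap\Omega|,\,k^2|C\setminus\Omega|)$ tends to $(1,0)$ for almost every $s\in\Omega$, and to $(0,1)$ for almost every $s\in\mathcal S\setminus\Omega$. In the first case $Z_t(C)$ is eventually positive, and in the second it is eventually negative. Thus $\mathbf 1_{R_t}\to\mathbf 1_\Omega$ almost everywhere, and bounded convergence gives $J(R_t,\Omega)\to1$. ∎

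### D. Proof of Proposition 1

*The scores.* For $s\in U_k$ we have $\mathcal B_\delta(s)=U_k$, and $\lambda_i$ integrates to $1+i$ over this set. Hence

$$
p_i=\lambda_i(s)e^{-(1+i)g},\qquad f_i=(-(1+i),0,0),\qquad\Delta=2\cdot\mathbf 1\{g<d(s)\}-3\min\{g,d(s)\}.
$$

In particular, $\Delta$ is bounded, and $F=(p_1w,0,0)$ meets the conditions of Lemma 2.

*The law of the data.* The intensities differ only on the marked squares, and both $\Omega$ and $\Omega'$ meet these squares exactly in $Q_1\cup Q_2$. The two regions therefore generate the same Poisson process. Its total rate $\Lambda$ is $2$ on each of $U_1$ and $U_2$, and $1$ on $U_3$. Within a cluster the pairs $(g,s)$ are i.i.d., with $g$ exponential of rate $\Lambda$ and independent of $s$. Consequently,

$$
\mathbb E[\Delta\mid s]=(2-3/\Lambda)\big(1-e^{-\Lambda d(s)}\big). \tag{6}
$$

*Assumption 2.* The mean (6) is positive almost everywhere on $U_1\cup U_2$ and negative almost everywhere on $U_3$. For either region, the erosion lies in $U_1\cup U_2$ and the complement of the dilation lies in $U_3$. The strong law of large numbers now gives the assumption.

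*Assumption 1.* After a time $u$, only the first score in each cluster depends on $\mathcal H_u$, and that score is bounded. The laws of large numbers therefore hold uniformly in $u$ and in the past. Both regions have event rate $r=4$, which agrees with (4) because $\bar\lambda_1=6$.

Let $m_\Lambda$ be the average of (6) over one square. Then $m_2=D_F(f_0\Vert f_1)>0$ and $m_1\ge-2m_2$. For $\Omega$, the limit is $I=m_2$, as in (4). For $\Omega'$, it is

$$
I=\tfrac14\big[(3+\tfrac1n)m_2+(1-\tfrac1n)m_1\big]\ge\tfrac14m_2>0.
$$

The assumption in [1] is worded under the law induced by $\lambda_1$. If this is read as intensity $\lambda_1$ on all of $\mathcal S$, the same argument gives $I=m_2$ and $r=4$ for both regions. So the assumption holds on either reading.

*First statement.* The region $\Omega$ is a union of clusters, so it equals its own erosion and dilation. Both bounds are therefore $1$. An event has $\Delta>0$ whenever $g<\min\{d(s),2/3\}$, so almost surely each cluster eventually contains an event with positive score. From then on $A_t^+\oplus\mathcal B_\delta=\mathcal S$, and $J=2/3$.

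*Second statement.* For $n\ge4$ we have $|\Omega'|=2$, $\Omega'\ominus\mathcal B_\delta=U_1$, and $\Omega'\oplus\mathcal B_\delta=\mathcal S$. The right side of (2) is thus $\min\{2/3,1/2\}=1/2$.

If $J(\hat\Omega,\Omega)\to1$ in probability, then the area of the symmetric difference of $\hat\Omega$ and $\Omega$ tends to zero in probability. The data have the same law under $\Omega'$, so this convergence holds there too. Therefore, in probability,

$$
J(\hat\Omega,\Omega')\to J(\Omega,\Omega')=\frac{|U_1\cup Q_2|}{|\mathcal S\setminus Q_3|}=\frac{n+1}{3n-1}<\frac12.\qquad∎
$$
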